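\documentclass[12pt,a4paper]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}{\stackrel{i.p.}{\longrightarrow}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textit{#1}}\ }

\begin{document}
\title{\Large\bf Absence of the Second Descent in High-dimensional\\ Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For isotropic Gaussian data, the error of pseudoinverse linear discriminant analysis (LDA) climbs to $1/2$ as the dimension $p$ reaches the sample size $n$, and then falls again. We determine which covariance spectra prevent this recovery. If the eigenvalues satisfy $\sigma_{\lceil\Lambda j\rceil}/\sigma_j\to0$ for every $\Lambda>1$, the error converges to $1/2$ throughout the over-parameterized regime, including $p=\infty$. For a fixed summable spectrum this condition is also necessary. The result holds for overlapping classes with sub-Gaussian features that satisfy a small-ball condition. It needs no independence between coordinates and no symmetry, and under somewhat faster decay two moments suffice. It extends to every linear rule in the span of the data whose squared training error vanishes. We also prove, without a Gaussian equivalence assumption, that interpolating classifiers based on the Gaussian kernel have error tending to exactly $1/2$ in every fixed dimension. The proofs use a counting argument from discrete geometry in place of a limiting risk formula.
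\end{abstract}

\section{Introduction}

Interest in double descent rests on its second half: a model that has enough parameters to fit noisy data may predict better when it is given still more \citep{belkin19}. \citet{lu26} recently computed this effect for LDA. For Gaussian classes with isotropic covariance, Mahalanobis distance $\Delta$ and $p/n\to\gamma>1$, they showed that the pseudoinverse rule has limiting error
\begin{equation}\label{eq:lu}
\Phi\Bigl(-\frac{\sqrt{\gamma-1}\,\Delta^2}{2\gamma\sqrt{\Delta^2+4\gamma}}\Bigr)<\frac12 .
\end{equation}
Their Gaussian simulations show a second descent for each covariance structure tried. They leave open the theory for general covariances and for non-Gaussian data.

This paper asks when the second descent fails to occur. The answer is a condition on the decay of the eigenvalues. Under that condition the peak at $p=n$ becomes a plateau that extends to $p=\infty$, even when one leading feature separates the classes well.

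Lower bounds on squared error do not settle this question. A score can be enormous and still have the correct sign, and for skewed, dependent features there is no symmetry that makes its sign a fair coin. We obtain the value $1/2$ from a geometric fact: a hyperplane through as many random points as the dimension allows nearly bisects their distribution, whatever that distribution is. The main work is to apply this fact when $p$ is much larger than $n$ and the classifier does not interpolate.

\subsection{Contributions}

The paper has three results.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item For a rapidly decaying spectrum and a broad class of non-Gaussian distributions, the error of pseudoinverse LDA tends to $1/2$ whenever $\liminf p/n>1$. So does the error of every rule in the span of the data that nearly fits the labels; see Theorem~\ref{thm1}.
\item For a fixed summable sequence of eigenvalues, the decay condition is necessary and sufficient. One Gaussian model decides the question for the whole sub-Gaussian class; see Theorem~\ref{thm2}.
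\item The unregularized kernel Fisher discriminant and the minimum-norm interpolant with a Gaussian kernel have error tending to $1/2$. This holds in every fixed dimension and for every fixed bandwidth; see Theorem~\ref{thm3}.
\end{enumerate}

\subsection{Related Literature}

Three lines of work are relevant: high-dimensional LDA, harmful overfitting, and the combinatorics of hyperplanes.

The peak of the pseudoinverse rule was described by \citet{raudys98}. The work closest to ours is that of \citet{lu26}, whose limit~\eqref{eq:lu} relies on Gaussian rotation invariance. \citet{bickel04} showed that, over Gaussian models with well-conditioned covariance, the worst-case error of this rule tends to $1/2$ as $p/n\to\infty$. There the sample span misses the signal. The failure studied here occurs at every ratio $\gamma>1$, and also when the signal is the leading principal component.

For squared loss, \citet{bartlett20} and \citet{tsigler23} relate benign overfitting to slow spectral decay, and \citet{holzmuller21} proves a distribution-free lower bound that is large near $p=n$. \citet{mallinar22} use a Gaussian equivalence heuristic to predict that fast spectral decay makes overfitting catastrophic. \citet{medvedev24} study the Gaussian kernel under the same ansatz, and \citet{cheng24} treat squared loss for sub-Gaussian features. Inconsistency in squared loss for specific kernels is proved by \citet{rakhlin19} and \citet{haas23}. Classification can succeed where regression fails \citep{muthukumar21}, so these results do not determine the zero-one error. To our knowledge, the limits in Theorems~\ref{thm1} and~\ref{thm3} have not been established before.

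The bisection property is not new. Our Lemma~\ref{lem:bisect} is a weak probabilistic form of the generalized upper bound theorem of \citet{wagner06}; see also \citet{wagnerwelzl01} and \citet{devroye11}. We include a short proof by the linear algebra method for skew Bollob\'as inequalities \citep{alon85,alonkalai85}. The idea of studying smooth kernels through approximation by finite-dimensional spaces appears in \citet{belkin18}.

\subsection{Organization}

Section~\ref{sec:setup} defines the classifiers. Section~\ref{sec:main} states and discusses the theorems, and Section~\ref{sec:examples} applies them to particular spectra. Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app}.

\section{LDA Setup}\label{sec:setup}

Features lie in $\R^p$, where $p=\infty$ means $\ell^2$. We observe independent points $x_1,\dots,x_n$, half drawn from $P_1$ and labeled $y_i=1$, and half drawn from $P_2$ and labeled $y_i=-1$. The dimension and the two laws may depend on $n$. Put $P:=(P_1+P_2)/2$. A score $f$ assigns $x$ to class~1 when $f(x)>0$, and its error given the training data is
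\[
R(f):=\tfrac12P_1(f\le0)+\tfrac12P_2(f>0).
\]
Let $\widehat\mu_1,\widehat\mu_2$ be the class sample means, $\bar x$ their average and $\widehat d:=\widehat\mu_1-\widehat\mu_2$. Let $\widehat\Sigma$ be the pooled within-class covariance with divisor $n$.

\begin{definition}[Unregularized LDA]\label{def}
The pseudoinverse rule has score $\widehat\xi(x):=(x-\bar x)^\top\widehat\Sigma^+\widehat d$, and we write $R_{\mathrm{LDA}}:=R(\widehat\xi)$. For affinely independent data, the interpolating rule has score $\widehat f(x):=(x-\bar x)^\top\widehat b$, where $\widehat b$ is the shortest vector with $\widehat f(x_i)=y_i$ for all $i$.
\end{definition}

The first rule is the one studied by \citet{lu26}. The second is the maximal data piling rule \citep{ahn10}. Its direction is the limit of the direction of $(\widehat\Sigma+\lambda I)^{-1}\widehat d$ as $\lambda\downarrow0$.

The pseudoinverse rule does not interpolate, but it is a constrained least-squares fit. Separating the within-class and between-class parts gives
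\begin{equation}\label{eq:ls}
\frac1n\sum_{i=1}^n\bigl\{y_i-w^\top(x_i-\bar x)\bigr\}^2
=w^\top\widehat\Sigma w+\bigl(1-\tfrac12w^\top\widehat d\bigr)^2 .
\end{equation}
Over the range of $\widehat\Sigma$, the minimizer is $2\widehat\Sigma^+\widehat d/(4+\widehat d^\top\widehat\Sigma^+\widehat d)$. Its score is a positive multiple of $\widehat\xi$.

\section{Main Results}\label{sec:main}

Let $\eta(x):=\min_k dP_k/d(P_1+P_2)(x)$ be the smaller posterior class probability. When $P$ has a finite second moment, let $\Gamma$ be its covariance, with eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, and set $\sigma_j:=0$ for $j>p$. We use three assumptions.

\begin{assumption}\label{a:ratio}
$\liminf_{n\to\infty}p/n>1$, with $p=\infty$ allowed.
\end{assumption}

\begin{assumption}\label{a:overlap}
$\lim_{\theta\downarrow0}\sup_nP(\eta<\theta)=0$.
\end{assumption}

\begin{assumption}\label{a:small}
The covariance $\Gamma$ is injective and has finite trace. There is a function $\omega$, not depending on $n$, with $\omega(s)\to0$ as $s\downarrow0$, such that for all $w\ne0$, $t\in\R$ and $s>0$,
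\[
P\bigl(|w^\top x-t|\le s\,(w^\top\Gamma w)^{1/2}\bigr)\le\omega(s).
\]
\end{assumption}

Assumption~\ref{a:ratio} specifies the over-parameterized regime. Assumption~\ref{a:overlap} says that the classes overlap. For fixed laws it is mutual absolute continuity, and for Gaussian classes with a common covariance it means that $\Delta$ is bounded. It also holds for any two classes once labels are flipped with a fixed probability in $(0,1)$. Assumption~\ref{a:small} prevents rare outliers from determining $\Gamma$. It holds whenever the standardized projections have uniformly bounded densities, as they do for log-concave laws and for multivariate $t$ laws with fixed degrees of freedom above two.

We call the features \emph{sub-Gaussian} if, for some $\Psi$ not depending on $n$,
\[
\E_P\exp\bigl[\{w^\top(x-\E_Px)\}^2/\Psi^2\bigr]\le2\qquad\text{whenever }w^\top\Gamma w=1 .
\]

\subsection{Rapidly Decaying Spectra}

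\begin{theorem}\label{thm1}
Under Assumptions~\ref{a:ratio}--\ref{a:small}, suppose that either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item the features are sub-Gaussian and $\sum_{j>bn}\sigma_j=o(n\sigma_{\lceil an\rceil})$ for all $\frac12\le a<b\le2$; or
\item $\sum_{j>bn}\sigma_j=o(\sigma_{\lceil an\rceil})$ for all $\frac12\le a<b\le2$.
\end{enumerate}
A sum equal to zero is taken to satisfy these conditions. Then the following hold.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Let $f(x)=t+w^\top x$ be any data-dependent score with $w\in\spn\{x_i-\bar x:i\le n\}$ and $n^{-1}\sum_i\{y_i-f(x_i)\}^2\ip0$. Then $P_k(f>0)\ip1/2$ for $k=1,2$.
\item $R_{\mathrm{LDA}}\ip1/2$ and $R(\widehat f)\ip1/2$.
\end{enumerate}
\end{theorem}

Here $\ip$ is convergence in probability. The limit depends neither on the ratio $p/n$ nor on the direction of the signal. The classes need not share a covariance, and the Bayes rule need not be linear. Part~(a) covers ridge LDA, principal component LDA and gradient descent on centered features started at zero, whenever they are tuned so that the squared training error vanishes.

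The mechanism is as follows. A score in the span of the data is close to a function of the first $(1+\delta)n$ principal components and of a few exceptional training points. After a small correction, that function passes through almost $n$ labeled points. The bisection property then makes both $+1$ and $-1$ approximate medians of its values on test data. By overlap this is true under either class, so each class is cut in half.

\subsection{A Necessary and Sufficient Condition}

Fix a summable sequence $\sigma_1\ge\sigma_2\ge\dots>0$. As a test case, consider
\begin{equation}\label{eq:test}
P_k=\mathcal N\bigl((-1)^{k+1}\sqrt{\sigma_1/2}\;e_1,\ \Sigma\bigr),\qquad
\Sigma=\operatorname{diag}(\sigma_1/2,\sigma_2,\dots,\sigma_p).
\end{equation}
Here $\Gamma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ and $\Delta=2$. The first coordinate alone attains the Bayes error $\Phi(-1)$.

\begin{theorem}\label{thm2}
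The following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sigma_{\lceil\Lambda j\rceil}/\sigma_j\to0$ as $j\to\infty$, for every $\Lambda>1$.
\item $R_{\mathrm{LDA}}\ip1/2$ for all sub-Gaussian models that satisfy Assumptions~\ref{a:ratio}--\ref{a:small} and have eigenvalues $(\sigma_j)_{j\le p}$.
\item $R_{\mathrm{LDA}}\ip1/2$ in the model~\eqref{eq:test} with $p=\infty$.
\end{enumerate}
If (a) fails, there are $\gamma_0>1$, $c>0$ and an infinite sequence of sample sizes along which $\Pr(R_{\mathrm{LDA}}\le1/2-c)\to1$ in~\eqref{eq:test}, for any choice of $p\ge\gamma_0n$.
\end{theorem}

Condition~(a) is known as rapid variation. Under it, increasing the dimension beyond the threshold never helps in the limit. Without it, a second descent occurs in~\eqref{eq:test} at infinitely many sample sizes.

\subsection{Gaussian Kernel Features}

Now let the inputs lie in $\R^D$, and apply the interpolating rule in the feature space of the kernel $\exp\{-|x-x'|^2/(2\varsigma^2)\}$. This gives the kernel Fisher discriminant of \citet{mika99} in the limit of zero ridge. Dropping the intercept gives the usual minimum-norm kernel interpolant. These features do not satisfy Assumption~\ref{a:small}, since their linear combinations can concentrate on tiny sets. The conclusion holds nevertheless.

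\begin{theorem}\label{thm3}
Fix $D\ge1$ and $\varsigma>0$. Let $P_1,P_2$ be fixed, mutually absolutely continuous laws on $\R^D$ with bounded, compactly supported densities. Let $f$ be the minimum-norm Gaussian kernel interpolant of the labels, with or without an unpenalized intercept. Then $P_k(f>0)\ip1/2$ for $k=1,2$, and hence $R(f)\ip1/2$.
\end{theorem}

For example, take two well-separated classes with such densities and flip one label in a million. The Bayes error is $10^{-6}$, and the error of the interpolant tends to $1/2$.

\section{Effect of Covariance Structure}\label{sec:examples}

\noindent\textbf{1. Flat spectra.} For the identity, AR(1) and compound-symmetry covariances simulated by \citet{lu26}, all but a bounded number of eigenvalues are of the same order. None of them satisfies the decay conditions of Theorem~\ref{thm1}, which agrees with the second descents reported there.

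\medskip\noindent\textbf{2. Power laws.} If $\sigma_j=j^{-\alpha}$ with $\alpha>1$ fixed, condition~(a) of Theorem~\ref{thm2} fails, so LDA can beat chance. If $\alpha=\alpha_n\to\infty$, however slowly, case~(i) of Theorem~\ref{thm1} applies.

\medskip\noindent\textbf{3. Smooth functional data.} Spectra $\sigma_j=\exp(-j^\beta)$ with $\beta>0$ arise for very smooth random curves. They satisfy case~(ii), so heavy-tailed data with two moments are covered. The intermediate spectra $\exp\{-(\log j)^{1+\beta}\}$ satisfy the decay condition of case~(i).

\section{Conclusion}\label{sec:conclusion}

For a fixed summable spectrum and sub-Gaussian data, rapid variation of the eigenvalues is exactly the condition that forces over-parameterized pseudoinverse LDA to remain at chance. The same failure affects other rules that nearly fit the labels, and it occurs for Gaussian kernel interpolation.

Several questions are left open. We give no rates of convergence. With only two moments, our decay condition is stronger by a factor $n$ than the sharp one. The equivalence in Theorem~\ref{thm2} concerns a fixed sequence of eigenvalues, and we do not characterize spectra that change with $n$. Finally, Theorem~\ref{thm3} treats neither shrinking bandwidths nor the within-class pseudoinverse in kernel space.

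\appendix
\section{Theoretical Proofs}\label{app}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We use $P_k\le2P$ without comment. Up to order, the training sample is an i.i.d.\ sample with equal priors, conditioned on an event of probability at least $1/(n+1)$. A symmetric event that is exponentially unlikely under i.i.d.\ sampling is therefore exponentially unlikely in our design.

\subsection{Interpolation and Bisection}

\begin{lemma}\label{lem:bisect}
Let $\mu$ have a density on $\R^{r+1}$, and let $w\ne0$ be orthogonal to $r$ independent draws from $\mu$. Then
\[
\Pr\bigl(|\mu(w^\top z>0)-\tfrac12|\ge t\bigr)\le5(r+1)e^{-2rt^2}.
\]
\end{lemma}

\begin{proof}
Draw $M$ points $z_i=(a_i,b_i)\in\R^r\times\R$ and fix a nonzero $v\in\R^r$. For an $r$-subset $B$ of the indices, let $\beta_B$ solve $a_i^\top\beta_B=b_i$ for $i\in B$, and put $e_B(a,b):=b-a^\top\beta_B$. Write $v=\sum_{i\in B}c_ia_i$. Split $B$ into $B^\pm$ by the sign of $c_i$, and split its complement into $O_B^\pm$ by the sign of $e_B(z_i)$. Almost surely none of these numbers is zero.

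For two subsets $B\ne B'$,
\[
\sum_{i\in B\setminus B'}c_i\,e_{B'}(z_i)=v^\top\beta_B-v^\top\beta_{B'}.
\]
If the right side is nonnegative, some term on the left is positive. In that case $B^+$ meets $O^+_{B'}$ or $B^-$ meets $O^-_{B'}$.

Consider the subsets with $|B^+|=j$, $|O_B^+|\le s$ and $|O_B^-|\le s'$. Attach to each the polynomial
\[
F_B(T_1,\dots,T_r):=\prod_{l\le j}\prod_{i\in O_B^+}(T_l-i)\ \prod_{l>j}\prod_{i\in O_B^-}(T_l-i).
\]
At the point that lists $B^+$ and then $B^-$, the polynomial $F_B$ is nonzero, while $F_{B'}$ vanishes for every $B'\neq B$ with $v^\top\beta_{B'}\le v^\top\beta_B$. The polynomials are therefore linearly independent. Each is symmetric within the two groups of variables, with individual degrees at most $s$ and $s'$ respectively. Hence there are at most $\binom{s+j}{j}\binom{s'+r-j}{r-j}$ such subsets.

Divide by $\binom Mr$, take expectations and let $M\to\infty$. With $\pi:=\mu(e_B>0)$, the law of large numbers gives
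\[
\Pr\bigl(|B^+|=j,\ \pi_0\le\pi\le\pi_1\bigr)\le\binom rj\pi_1^{\,j}(1-\pi_0)^{r-j}.
\]
Replacing $v$ by $-v$ bounds the same probability with the two exponents exchanged. Take the geometric mean and sum over $j$ to obtain
\[
\Pr(\pi_0\le\pi\le\pi_1)\le\{4\pi_1(1-\pi_0)\}^{r/2}.
\]
The set $\{\pi\in[0,1]:|\pi-1/2|\ge t\}$ is a union of at most $r+1$ intervals of length at most $1/r$. On each of them $4\pi_1(1-\pi_0)\le(1+1/r)^2-4t^2\le e^{3/r-4t^2}$. The claim follows because $e^{3/2}<5$.
\end{proof}

\begin{lemma}\label{lem:uniform}
For every $t\in(0,1)$ there are $\delta_t,c_t,r_t>0$ with the following property. Let $(z,\rho)$ have any law on $\R^d\times[0,1]$, and let $z_1,\dots,z_r$ be independent copies of $z$, where $r\ge r_t$ and $d\le(1+\delta_t)r$. With probability at least $1-e^{-c_tr}$, either the $z_i$ are linearly dependent or every $w$ orthogonal to all of them satisfies
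\[
\E[\rho\mathbf 1\{w^\top z>0\}]\le\tfrac12\E\rho+t .
\]
The expectation is over $(z,\rho)$, with $w$ held fixed.
\end{lemma}

\begin{proof}
We may assume that $m:=d-r\ge1$.

\step{Laws with a density.}
Suppose that $z$ has a density. Let $\epsilon$ be a random sign with conditional mean $\rho$, and let $\mu$ be the law of $\epsilon z$. For $w\ne0$,
\[
\E[\rho\mathbf 1\{w^\top z>0\}]-\tfrac12\E\rho=\mu(w^\top z>0)-\tfrac12 .
\]
Changing signs does not affect orthogonality, so we may take the $z_i$ from $\mu$. Let $W$ be their $m$-dimensional orthogonal complement. Draw $r$ further points $z_j'$, with empirical law $\mu'$. The half-spaces with normals in $W$ have VC dimension at most $m$. By the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl96}, $\mu$ and $\mu'$ differ by at most $t/4$ on all of them, except with probability $8(er/m)^me^{-rt^2/512}$.

Given a nonzero $w\in W$, put $s_j:=1$ if $w^\top z_j'>0$ and $s_j:=-1$ otherwise. The cone $\{w'\in W:s_jw'^\top z_j'\ge0\text{ for all }j\}$ is pointed and contains $w$, so it has an extreme ray $w'$. By general position, $w'$ is orthogonal to exactly $m-1$ of the $z'_j$. Thus $\mu'(w^\top z>0)\le\mu'(w'^\top z>0)+m/r$.

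Each such $w'$ is orthogonal to $d-1$ of the draws, and there are at most $(er/m)^m$ choices for them. By Lemma~\ref{lem:bisect}, all these vectors satisfy $\mu(w'^\top z>0)\le1/2+t/4$, except with probability $5d(er/m)^me^{-rt^2/8}$. Outside the two exceptional events, $\mu(w^\top z>0)\le1/2+3t/4+m/r$. Taking $\delta_t$ small proves the claim.

\step{General laws.}
Add independent $\mathcal N(0,s^2I)$ noise to $z$ and to each $z_i$. Suppose that the original $z_i$ are linearly independent and that some $w$ violates the inequality. As $s\downarrow0$, there are vectors $w_s\to w$ orthogonal to the perturbed points. By Fatou's lemma, $w_s$ violates the perturbed inequality for all small $s$. A second application of Fatou's lemma transfers the probability bound.
\end{proof}

\begin{proposition}\label{prop}
Under Assumption~\ref{a:overlap}, for every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $V$ be a deterministic space of measurable functions with $\dim V\le(1+\delta_0)n$, and let $\psi(\cdot,\cdot)$ be a deterministic measurable function. Call $g$ admissible if there is a set $J$ of at least $(1-\delta_0)n$ indices such that
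\begin{itemize}[itemsep=0pt]
\item functions in $V$ can take arbitrary values at $(x_i)_{i\in J}$;
\item $g\in V+\spn\{\psi(x_i,\cdot):i\notin J\}$, and $g(x_i)=y_i$ for $i\in J$.
\end{itemize}
With probability tending to one, every admissible $g$ and every score $f$ satisfy
\[
|P_k(f>0)-\tfrac12|\le\varepsilon+2P\bigl(|f-g|\ge1+|f|\bigr),\qquad k=1,2 .
\]
\end{proposition}

\begin{proof}
Choose $\theta$ with $P(\eta<\theta)\le\varepsilon/4$, and put $t:=\varepsilon\theta/4$. Work under i.i.d.\ sampling. Fix $J$ and condition on the observations outside it. Let the vector $z$ list a basis of $V$ evaluated at $x$, the values $\psi(x_i,x)$ for $i\notin J$, and the label $y$. Its dimension is at most $(1+2\delta_0)n+1$. If $g$ is admissible with this $J$, then the $z_i$ with $i\in J$ are linearly independent, and $g(x)-y$ is a linear form in $z$ that vanishes on them.

Let $p_1,p_2$ be the densities of $P_1,P_2$ with respect to $P_1+P_2$. Apply Lemma~\ref{lem:uniform} with $\rho:=\min(1,\theta p_k/p_2)\mathbf 1\{y=-1\}$. We have $\E\rho\le\theta/2$, and $\min(p_2,\theta p_k)=\theta p_k$ on $\{\eta\ge\theta\}$. Hence
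\[
\tfrac\theta2\bigl\{P_k(g>-1)-P_k(\eta<\theta)\bigr\}\le\E[\rho\mathbf 1\{g(x)>y\}]\le\tfrac\theta4+t,
\]
so $P_k(g>-1)\le1/2+\varepsilon$. Exchanging the labels gives $P_k(g<1)\le1/2+\varepsilon$.

There are at most $(e/\delta_0)^{\delta_0n}$ sets $J$. For small $\delta_0$, the total failure probability is therefore exponentially small, and this carries over to the balanced design. Finally, each of the events $\{f>0,\ g\le-1\}$ and $\{f\le0,\ g\ge1\}$ implies $|f-g|\ge1+|f|$.
\end{proof}

\subsection{Proofs of the Theorems}

For Theorem~\ref{thm1}, translate the data so that $P$ has mean zero, and work in an eigenbasis of $\Gamma$. Let $X$ have rows $x_i^\top$. Let $z$ denote a finite initial segment of the whitened coordinates $x^{(j)}/\sqrt{\sigma_j}$. For a fixed orthogonal projection $\Pi$ of rank $r\ge1$,
\begin{equation}\label{eq:small}
P_k(|\Pi z|^2\le sr)\le4\omega(\sqrt{2s}).
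\end{equation}
Indeed, on this event at least half of the coordinates of $\Pi z$ in an orthonormal basis of the range are at most $\sqrt{2s}$ in absolute value, and Markov's inequality applies. Assumption~\ref{a:small} also makes the sample affinely independent almost surely.

\begin{proof}[Proof of Theorem~\ref{thm1}(a)]
Fix $\varepsilon>0$ and take $\delta_0$ from Proposition~\ref{prop}. Choose $\delta\le\min(\delta_0/5,1/10)$ with $1+\delta<\liminf p/n$. Put $q:=\lceil(1+\delta)n\rceil$ and $m:=\lceil(1+3\delta)n\rceil$. Let $Z$ be the $n\times q$ matrix of leading whitened coordinates. Let $x^>$ and $X_>$ retain only the coordinates beyond $m$. Since
\[
\tau:=n\sigma_m+\sum_{j>m}\sigma_j\le C\sum_{j>(1+2\delta)n}\sigma_j,
\]
we have $\tau=o(n\sigma_q)$ in case~(i) and $\tau=o(\sigma_q)$ in case~(ii).

Write $w=X^\top\alpha$ and $s_f:=(w^\top\Gamma w)^{1/2}$. Almost surely $Z$ has rank $n$. Let $B:=Z^+$, and let $B_J$ consist of its columns indexed by $J$. Then
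\begin{equation}\label{eq:alpha}
|\alpha_J|=|B_J^\top Z^\top\alpha|\le\|B_J\|\,s_f/\sigma_q .
\end{equation}

\step{Selection of $J$.}
The $i$th column of $B$ has length $1/d_i$, where $d_i$ is the distance from row $i$ of $Z$ to the span of the other rows. That span has codimension at least $\delta n$. By~\eqref{eq:small} and Markov's inequality, there is a constant $A$ such that the set
\[
G:=\{i:\ d_i^2\ge n/A,\ |x_i^>|^2\le A\tau\}
\]
has at least $(1-\delta)n$ elements with probability at least $1-\varepsilon$. We work on this event.

Let $Z_G$ consist of the rows in $G$. Since $Z_GB_G=I$, we have $\tr(Z_GZ_G^\top)^{-1}\le\|B_G\|_F^2\le A$. Hence $Z_GZ_G^\top\succeq(\delta n/A)\Pi$ for an orthogonal projection $\Pi$ of rank at least $(1-2\delta)n$. By the restricted invertibility theorem of \citet{spielman12}, a projection of rank $r$ on $\R^N$ has a principal submatrix of size $\lfloor(1-\delta)^2r\rfloor$ whose eigenvalues are at least $\delta^2r/N$. For large $n$ we obtain $J\subset G$ with
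\begin{equation}\label{eq:ri}
|J|\ge(1-5\delta)n,\qquad Z_JZ_J^\top\succeq cnI .
\end{equation}
Put $\psi(x',x):=(x'^>)^\top x^>$ and $h:=\sum_{i\in J}\alpha_i\psi(x_i,\cdot)$. We claim that
\begin{equation}\label{eq:tail}
\E_Ph^2+\frac1n\sum_{i\in J}h(x_i)^2\le o_p(1)\,s_f^2 .
\end{equation}

\step{The tail in case (ii).}
By~\eqref{eq:alpha}, $|\alpha_J|^2\le As_f^2/\sigma_q^2$. By Cauchy--Schwarz, the left side of~\eqref{eq:tail} is at most $|\alpha_J|^2$ times
\[
\sum_{i=1}^n\E_P\psi(x_i,\cdot)^2+\frac1n\sum_{i\ne j}\psi(x_i,x_j)^2+A^2\tau^2 .
\]
The two sums together have expectation at most $5n\sum_{j>m}\sigma_j^2\le5\tau^2$. Since $\tau=o(\sigma_q)$, the claim follows.

\step{The tail in case (i).}
We first improve the bound on $\|B_G\|^2$ to $C/n$. Fix a deterministic index set $I$ and a unit vector $v\in\R^I$. The vector $B_Iv$ is the shortest $u$ with $z_i^\top u=0$ for $i\notin I$ and $z_i^\top u=v_i$ for $i\in I$. Impose the zero constraints first and the others one at a time. Adding constraint $i$ to the current solution $u$ increases $|u|^2$ by $(v_i-z_i^\top u)^2/D_i^2$, where $D_i\ge d_i$ is the distance from $z_i$ to the span of the earlier rows.

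Put $N_i:=z_i^\top u/|u|$, or $N_i:=0$ if $u=0$. If $I=G$, the new value of $|u|^2$ is at most $|u|^2(1+2AN_i^2/n)+2Av_i^2/n$. Consequently
\[
|B_Iv|^2\le\frac{2A}n\exp\Bigl(\frac{2A}n\sum_{i\in I}N_i^2\Bigr)\qquad\text{on the event }\{I=G\}.
\]
Each $z_i$ is independent of the current $u$, so $\E\exp(\sum_{i\in I}N_i^2/\Psi^2)\le4^n$. Take a union bound over the $2^n$ sets $I$ and over $\frac12$-nets of at most $5^n$ unit vectors. All the sums $\sum N_i^2$ are then at most $5\Psi^2n$, except with probability $(40e^{-5})^n\to0$. Hence $\|B_G\|^2\le C/n$, and~\eqref{eq:alpha} gives $|\alpha_J|^2\le Cs_f^2/(n\sigma_q^2)$.

Next split the columns of $X_>$ into consecutive blocks of at most $n$. By the same net argument, each whitened block has expected squared norm at most $Cn$. Therefore $\E\|X_>\|^2\le Cn\sum_{l\ge0}\sigma_{m+ln+1}\le C\tau$. The left side of~\eqref{eq:tail} is at most
\[
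\bigl(\sigma_m\|X_>\|^2+\|X_>\|^4/n\bigr)|\alpha_J|^2\le O_p\bigl(\tau^2/(n\sigma_q)^2\bigr)s_f^2 .
\]
This proves the claim.

\step{Conclusion.}
Let $V$ be the space of affine functions of the first $m$ coordinates. Then $f-h\in V+\spn\{\psi(x_i,\cdot):i\notin J\}$. By~\eqref{eq:ri}, there is a linear function $\ell$ of the first $q$ coordinates with
\[
\ell(x_i)=y_i-f(x_i)+h(x_i)\quad(i\in J),\qquad
\E_P\ell^2\le\frac Cn\sum_{i\in J}\ell(x_i)^2 .
\]
Thus $g:=f-h+\ell$ is admissible. By~\eqref{eq:tail} and the hypothesis on the training error, $\E_P(f-g)^2\le o_p(1)(1+s_f)^2$. For fixed $s\in(0,1)$, Assumption~\ref{a:small} gives $1+|f|\ge s(1+s_f)$ outside a set of $P$-measure at most $\omega(s)$. Hence
\[
P(|f-g|\ge1+|f|)\le\omega(s)+o_p(1).
\]
Apply Proposition~\ref{prop}, and let $s$ and $\varepsilon$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}(b)]
Part~(a) applies directly to $\widehat f$. For $\widehat\xi$, it suffices to show that the minimum of~\eqref{eq:ls} over the range $U$ of $\widehat\Sigma$ tends to zero in probability.

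Let $X_c$ have rows $(x_i-\bar x)^\top$. Its row space has dimension $n-1$ and contains both $\widehat b$ and $U$. Since $\widehat f$ is constant on each training class, $\widehat b\perp U$. As $\dim U=n-2$, the space $U$ consists exactly of the vectors in the row space that are orthogonal to $\widehat b$. We shall project a ridge solution onto $U$. Fix $\delta\in(0,1/4)$, now put $q:=\lceil(1-\delta)n\rceil$, and let $Z$ hold the first $q$ whitened coordinates.

\step{A ridge solution with small training error.}
For $a>0$, let $W:=\{I+ZZ^\top/(an)\}^{-1}$. Form $W'$ in the same way from the first $\lfloor(1-2\delta)n\rfloor$ rows. By interlacing, $\tr W\le2\delta n+1+\tr W'$. Moreover $W'_{ii}\le an/(an+d_i^2)$, where $d_i$ is now the distance from row $i$ to the span of the other retained rows. This span has codimension at least $\delta n$. By~\eqref{eq:small}, we can fix $a$ so that $\E\tr W\le3\delta n$ for large $n$.

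Take $i\ne j$ in the same class and condition on the other rows. Put
\[
K(z,z'):=z^\top\Bigl(anI+\sum_{l\ne i,j}z_lz_l^\top\Bigr)^{-1}z' .
\]
The $\{i,j\}$ block of $W$ is the inverse of $I_2$ plus the corresponding Gram matrix of $K$. Therefore
\[
W_{ij}=-\sum_{l\ge0}\frac{K(z_i,z_j)^{2l+1}}{\{1+K(z_i,z_i)\}^{l+1}\{1+K(z_j,z_j)\}^{l+1}} .
\]
Each summand is a bounded positive semidefinite kernel evaluated at two i.i.d.\ points, so it has nonnegative mean. The summands share a sign and $|W_{ij}|\le1$, so dominated convergence gives $\E W_{ij}\le0$. Writing $y=\mathbf 1_1-\mathbf 1_2$ in terms of the class indicators, we obtain
\[
\E\,y^\top Wy\le2\sum_{k=1}^2\E\,\mathbf 1_k^\top W\mathbf 1_k\le2\E\tr W\le6\delta n .
\]

Let $b_\lambda$ minimize $|y-X_cw|^2+\lambda|w|^2$, where $\lambda:=an\sigma_q$. It lies in the row space of $X_c$. Since $y$ is centered, $|y-X_cw|\le|y-Xw|$, and also $XX^\top\succeq\sigma_qZZ^\top$. Hence
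\begin{equation}\label{eq:ridge}
|y-X_cb_\lambda|^2+\lambda|b_\lambda|^2\le y^\top(I+XX^\top/\lambda)^{-1}y\le y^\top Wy\le n .
\end{equation}
In particular, $\sigma_q|b_\lambda|^2\le1/a$.

\step{The interpolating vector is much longer.}
Put $T:=\sum_{j>(1-\delta/2)n}\sigma_j$. In both cases of the theorem, $T=o(n\sigma_q)$. Let $\Pi$ project $\R^n$ onto the orthogonal complement of $\mathbf 1$ and of the leading $\lceil(1-\delta/4)n\rceil$ left singular vectors of $X$. The columns of $X$ beyond $(1-\delta/2)n$ have expected total squared length $nT$. This bounds the expected sum of the squared singular values beyond that index, so $\|\Pi X\|^2=O_p(T)$.

Under i.i.d.\ sampling, the labels are independent given $X$, with variances at least $2\eta(x_i)$. Thus
\[
\E(|\Pi y|^2\mid X)\ge2\theta\bigl(\operatorname{rank}\Pi-\#\{i:\eta(x_i)<\theta\}\bigr).
\]
For small $\theta$, Assumption~\ref{a:overlap} makes the right side at least $cn$, except with exponentially small probability. A convex $1$-Lipschitz function of independent signs deviates from its median by more than $s$ with probability at most $4e^{-s^2/16}$ \citep{talagrand95}. Hence $|\Pi y|^2\ge cn$ except with exponentially small probability, and the same holds in the balanced design. Since $\Pi y=\Pi X\widehat b$, we conclude that $\sigma_q|\widehat b|^2\to\infty$ in probability.

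\step{Conclusion.}
It follows that $\rho:=\widehat b^\top b_\lambda/|\widehat b|^2\ip0$. The vector $b_\lambda-\rho\widehat b$ lies in $U$, and its residual is $y-X_cb_\lambda+\rho y$. By~\eqref{eq:ridge}, its mean squared residual is at most $2y^\top Wy/n+2\rho^2$. The first term has mean at most $12\delta$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Under~(a), $\sigma_{2j}\le\sigma_j/4$ for large $j$, so $\sum_{j>m}\sigma_j\le2m\sigma_m$ for large $m$. Together with~(a), this gives the decay condition in case~(i) of Theorem~\ref{thm1}, and~(b) follows. The model~\eqref{eq:test} is covered by~(b), so~(b) implies~(c). It remains to prove the last assertion, which also shows that~(c) implies~(a).

If~(a) fails, there are $\Lambda>1$ and $c>0$ with $\sigma_{\lceil\Lambda m\rceil}\ge c\sigma_m$ for infinitely many $m$. For these $m$, take an even $n$ with $n/m\to\sqrt\Lambda$, and any $p\ge\Lambda n$. We can write $\widehat\Sigma=X^\top X/n$, where now $X=Z\Sigma^{1/2}$ and $Z$ is an $(n-2)\times p$ standard Gaussian array independent of the sample means. Put
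\[
B:=\Sigma^{1/2}X^+,\qquad H:=\Sigma^{1/2}\widehat\Sigma^+\Sigma^{1/2}=nBB^\top .
\]
All bounds below hold with probability tending to one.

\step{Upper bound on $H$.}
Following \citet{bartlett20}, split the coordinates at $m$. Mark the two parts by the subscripts $\le$ and $>$, and put $T:=\sum_{m<j\le p}\sigma_j$. Gordon's inequalities and Gaussian concentration \citep{davidson01} place the singular values of $X_>^\top$ within $3\sqrt{n\sigma_m}$ of $\sqrt T$. They also show that a standard Gaussian matrix with both dimensions of order $n$, and aspect ratio bounded away from one, has least singular value at least $c\sqrt n$. Applied to the first $\lceil\Lambda m\rceil$ columns, this gives $XX^\top\succeq cn\sigma_mI$. Combining the bounds,
\[
\lambda_{\min}(XX^\top)\ge c(T+n\sigma_m),\qquad\|X_>\|^2\le C(T+n\sigma_m).
\]
For a unit vector $v$, let $w:=X^+v$ and $u:=Bv$. Then $|u_>|^2\le\sigma_m|w|^2\le C/n$ and $|X_>w_>|\le C$. Since $Z_\le u_\le=v-X_>w_>$, also $|u_\le|^2\le C/n$. Hence $\|H\|\le C$.

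\step{Signal term.}
Let $\zeta$ be the first column of $Z$, and let $K$ be the Gram matrix $XX^\top$ with that column removed. By the Sherman--Morrison formula,
\[
e_1^\top B\zeta=\frac s{1+s},\qquad s:=\frac{\sigma_1}2\zeta^\top K^{-1}\zeta .
\]
The matrix $K$ is independent of $\zeta$, and at least $n-2-m$ of its eigenvalues are at most $\|X_>\|^2\le C$. Thus $s\to\infty$, and $e_1^\top He_1\ge n(e_1^\top B\zeta)^2/|\zeta|^2=1-o_p(1)$.

\step{Conclusion.}
As in \citet{lu26}, the two class-conditional errors are
\[
\Phi\Bigl(-\frac{(2e_1\mp a_+)^\top H(2e_1+a_-)}{2|H(2e_1+a_-)|}\Bigr),
\]
where $a_+$ and $a_-$ have i.i.d.\ $\mathcal N(0,4/n)$ coordinates and are independent of each other and of $H$. Since $\operatorname{rank}H\le n$ and $\|H\|\le C$, the terms of the numerator that involve $a_\pm$ are centered with conditional variance $O(1/n)$. The denominator is at most a constant. The numerator is at least $4-o_p(1)$, so both errors are at most $1/2-c$.
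\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Rescale so that $\varsigma=1$, and let $\Omega$ be a centered cube containing both supports. We use three standard facts, in which $\nu$ is a multi-index and $Q$ is a nonzero polynomial of degree at most $r$.
\begin{itemize}[itemsep=0pt]
\item The functions $e^{-|x|^2/2}x^\nu/\sqrt{\nu!}$ form an orthonormal basis of the kernel space.
\item The Euclidean norm of the coefficients of $Q$ is within a factor $e^{Cr}$ of $\sup_\Omega|Q|$.
\item For measurable $E\subset\Omega$, $\sup_\Omega|Q|\le(4D\operatorname{vol}\Omega/\operatorname{vol}E)^r\sup_E|Q|$ \citep{brudnyi73}.
\end{itemize}
Since the densities are bounded, the last fact gives
\begin{equation}\label{eq:remez}
P_k\bigl(|Q|\le s^r\textstyle\sup_\Omega|Q|\bigr)\le Cs .
\end{equation}

Assumption~\ref{a:overlap} holds. Fix $\varepsilon>0$ and take $\delta_0$ from Proposition~\ref{prop}. Put $\kappa:=(D!\,n)^{1/D}$, $\kappa_1:=\lceil(1+\delta)\kappa\rceil$ and $\kappa_2:=\lceil(1+2\delta)\kappa\rceil$. Let $V$ be spanned by the constants and the functions $e^{-|x|^2/2}x^\nu$ with $|\nu|\le\kappa_2$. Choose $\delta\in(0,1/2)$ so that $\dim V\le(1+\delta_0)n$ for large $n$. The polynomials of degree at most $\kappa_1$ still form a space of dimension greater than $n$.

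By the representer theorem, we can write
\[
F(x):=e^{|x|^2/2}f(x)=te^{|x|^2/2}+\sum_{i=1}^n\alpha_ie^{x^\top x_i}=\sum_\nu F_\nu x^\nu,
\]
where $t$ is the intercept, possibly zero. Let $c_\nu$ be the Taylor coefficients of $e^{|x|^2/2}$. They satisfy $|c_\nu|\le1/\sqrt{\nu!}$.

\step{Lagrange polynomials.}
For each $i$, choose a polynomial $Q_i$ of degree at most $\kappa_1$ that vanishes at all $x_j$ with $j\ne i$, and whose coefficient vector has unit length and is orthogonal to $(\nu!\,c_\nu)_{|\nu|\le\kappa_1}$. These are $n$ linear conditions, and the choice can be made independently of $x_i$. Put $L_i:=Q_i/Q_i(x_i)$. Apply~\eqref{eq:remez} with $s=n^{-2}$ and with $s=1/\log\kappa$. With probability tending to one, every $L_i$ has coefficient norm at most $e^{C\kappa\log\kappa}$, and there is a set $J$ of at least $(1-\delta_0)n$ indices for which that norm is at most $e^{C\kappa\log\log\kappa}$. We work on this event.

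\step{The typical size of $F$.}
The function $e^{-|x|^2/2}\sum_iy_ie^{|x_i|^2/2}L_i(x)$ interpolates the labels and has kernel norm at most $e^{C\kappa\log\kappa}$. By minimality, the same bound holds for the kernel norm of $f-t$. Evaluating at $x_1$ gives a bound of the same form for $|t|$. Therefore $|F_\nu|\le e^{C\kappa\log\kappa}/\sqrt{\nu!}$.

For a large constant $C'$, the Taylor polynomial of $F$ of degree $\lceil C'\kappa\rceil$ is then within $e^{-\kappa\log\kappa}$ of $F$ on $\Omega$. Let $M:=\sup_\Omega|F|$, and note that $M\ge|F(x_1)|\ge1$. Applying the coefficient bound and~\eqref{eq:remez} to this polynomial yields
\begin{equation}\label{eq:size}
\max_{|\nu|\le\kappa_1}|F_\nu|\le e^{C\kappa}M,\qquad
P\bigl(|F|\le Me^{-\kappa\sqrt{\log\kappa}}\bigr)\to0 .
\end{equation}

\step{The tail.}
We have $\nu!F_\nu=t\,\nu!c_\nu+\sum_j\alpha_jx_j^\nu$. Pairing this identity with the coefficients $L_{i,\nu}$ of $L_i$ gives $\alpha_i=\sum_{|\nu|\le\kappa_1}L_{i,\nu}\,\nu!F_\nu$. By~\eqref{eq:size},
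\[
|\alpha_i|\le\kappa_1!\,e^{C\kappa\log\log\kappa}M,\qquad i\in J .
\]
Define
\[
h(x):=e^{-|x|^2/2}\sum_{i\in J}\alpha_i\sum_{l>\kappa_2}\frac{(x^\top x_i)^l}{l!},\qquad
\ell(x):=e^{-|x|^2/2}\sum_{i\in J}h(x_i)e^{|x_i|^2/2}L_i(x).
\]
By Stirling's formula,
\begin{equation}\label{eq:gap}
\sup_\Omega(|h|+|\ell|)\le\frac{\kappa_1!}{\kappa_2!}e^{C\kappa\log\log\kappa}M
=Me^{-(\delta+o(1))\kappa\log\kappa}.
\end{equation}

\step{Conclusion.}
Take $\psi$ to be the Gaussian kernel. The function $g:=f-h+\ell$ lies in $V+\spn\{\psi(x_i,\cdot):i\notin J\}$ and interpolates the labels on $J$. The polynomials $L_i$ show that $V$ takes arbitrary values there, so $g$ is admissible. By~\eqref{eq:size} and~\eqref{eq:gap}, $P(|f-g|\ge|f|)\to0$. Proposition~\ref{prop} now gives the result, since $\varepsilon$ is arbitrary.
\end{proof}

\end{document}
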